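# Exact Distortion of Random Projections for Arbitrary Sets and Random Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distortion caused by a Gaussian random projection on an arbitrary set of unit vectors. Gordon's theorem bounds it through the Gaussian width, but can overstate the required dimension by a factor of two. The correct parameter is the quadratic width $w_2$, the expected maximum of a Gaussian quadratic form over the set. With $m$ rows, the largest and smallest projected lengths have means $1\pm w_2/\sqrt{2m}$, up to an error $O\{(1+w_2)^2/m\}$. The constant is absolute, the set needs no regularity, and the order of the error is optimal. Distortion $\varepsilon$ therefore has a sharp threshold at $\{1+O(\varepsilon)\}w_2^2/(2\varepsilon^2)$ rows. The comparison also holds in distribution. Its proof writes a third-order interpolation error as a sum of determinants over three-way ties for the maximum, and bounds that sum by two-way ties. For smooth random manifolds of volume $V$, we obtain Gumbel laws with explicit constants. To leading order, preserving chords takes $2\varepsilon^{-2}\log V$ projections, and preserving curve lengths takes half as many.

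## 1 Introduction

High-dimensional data often lie near a set with few degrees of freedom. Images of an object under changing pose trace out a manifold in pixel space, and responses to a continuous stimulus trace out a manifold of neural activity. A common first step in learning from such data is to keep $m$ random linear measurements. The cost of later computation grows with $m$, while its accuracy depends on how well distances survive.

Let $A_m$ be an $m\times N$ matrix with independent $N(0,1/m)$ entries. For a set $T$ of unit vectors, such as the normalized differences of a data set, the distortion is

$$
D_m(T)=\sup_{u\in T}\big|\,\|A_mu\|-1\,\big|. \tag{1.1}
$$

We have two goals. One is to find, for every $T$ and with the exact constant, the dimension at which $D_m(T)$ falls below a small $\varepsilon$. The other is to compute the law of the distortion for a smooth random manifold.

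Sufficient dimensions are well understood up to constants. Johnson and Lindenstrauss (1984) treat finite sets. Gordon (1988) shows that about $w_1^2/\varepsilon^2$ rows suffice, where $w_1$ is the Gaussian width of $T$. Klartag and Mendelson (2005), Dirksen (2016) and Bartl and Mendelson (2022) extend such bounds to other matrices. Gordon's constant is exact for subspaces, and for the smallest length on a convex cone (Thrampoulidis et al., 2015; Oymak and Tropp, 2018). Han (2022) gives a refinement that is attained for ellipsoids. Other sets have needed separate arguments. For sparse vectors, Bah and Tanner (2014) derive explicit upper bounds, and Cai et al. (2021) obtain exact asymptotics when the sparsity grows slowly.

For manifolds, Clarkson (2008), Baraniuk and Wakin (2009) and Eftekhari and Wakin (2015) give sufficient dimensions in terms of volume and curvature or reach. Dutta and Dutta (2026) study the analogous question for random Fourier features. Advani et al. (2013) ask whether the sufficient conditions are necessary, and whether the distribution of the distortion can be computed for random manifolds. They treat point clouds and linear subspaces. Lahiri et al. (2016) introduce a Gaussian ensemble of curved manifolds, derive an approximate upper bound and study the actual distortion numerically.

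A related literature replaces sample covariances by Gaussian matrices. Approximation in total variation requires $m\gg N^3$ (Bubeck et al., 2016). For maxima over $n$ points, Chernozhukov et al. (2022) obtain the error $\{\log^5(mn)/m\}^{1/4}$. Rates near $m^{-1/2}$ are available when the covariance is well conditioned (Chernozhukov et al., 2023). On the hypercube, Zhao (2011) compares the Hopfield and Sherrington–Kirkpatrick free energies. To our knowledge, no earlier result gives the exact constant in (1.1) for all sets throughout the range $m\gg w_1^2$.

There are two obstacles. First, the usual approximation errors depend on the size of a net, and that size is not controlled by the width at fine scales. Second, nearby unit vectors give almost perfectly correlated lengths, so the covariance is degenerate. Their normalized difference can also be badly distorted even when $T$ itself is well preserved.

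We handle both obstacles by differentiating the exact maximum. Its mixed derivatives in distinct coordinates are, up to sign, positive measures on ties. A determinant identity expresses the main interpolation error through three-way ties. A second integration by parts and an inequality for three vectors then reduce it to two-way ties, whose mass is controlled by the width. The number of points never enters. For random manifolds, the comparison leaves a Gaussian extreme-value problem, which we solve. This answers both questions of Advani et al. (2013) at small distortion, the second for the ensemble of Lahiri et al. (2016).

Section 2 defines the reference field. Section 3 gives the comparison and the threshold, and Section 4 treats random manifolds. All proofs appear in the supplementary material at the end.

## 2 Setting

Let $T$ be a nonempty subset of the unit sphere of a separable real Hilbert space $\mathcal H$. Suprema are taken over a countable dense subset of $T$. Let $g_1,g_2,\ldots$ be independent isonormal processes on $\mathcal H$, and put

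$$
A_mu=m^{-1/2}\big(g_1(u),\ldots,g_m(u)\big).
$$

For $\mathcal H=\mathbb R^N$, this is the matrix in (1.1).

The standardized squared lengths $X_u=\sqrt{m/2}\,(\|A_mu\|^2-1)$ have covariance $\langle u,v\rangle^2$. Given an isonormal process $\mathbb G$ on $\mathcal H\otimes\mathcal H$, the Gaussian field with the same covariance is

$$
Z_u=\mathbb G(u\otimes u).
$$

In finite dimensions, $Z_u=u^\top Bu$ for a square matrix $B$ with independent standard normal entries. Define the Gaussian and quadratic widths by

$$
w_1=\mathbb E\sup_{u\in T}g_1(u),\qquad w_2=\mathbb E\sup_{u\in T}Z_u,
$$

and set $W=1+w_2$. We write $Z^+=\sup_TZ$, $Z^-=\inf_TZ$ and $Z^*=\sup_T|Z|$. The letter $C$ denotes an absolute constant, except in the results on manifolds, where it may depend on their dimension.

**Assumption 2.1.** The quadratic width $w_2$ is finite.

This holds automatically in finite dimensions, and it is our only condition on $T$. The following bounds are consequences of classical comparison theorems.

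**Lemma 2.1.** *Under Assumption 2.1,*

$$
w_2\le\sqrt2\,w_1\le CW,\qquad \{\mathbb ED_m(T)^4\}^{1/4}\le CW/\sqrt m .
$$

*Each of $Z^+$, $Z^-$, $\sqrt m\sup_T\|A_mu\|$ and $\sqrt m\inf_T\|A_mu\|$ has variance at most one.*

The two widths thus have the same order when they are large. Their ratio depends on the set.

## 3 Distortion theory

### 3.1 Comparison with the quadratic Gaussian field

Interpolation between $X$ and $Z$ produces a third-order differential operator. Its coefficients involve the Gram matrices before and after projection,

$$
\rho_{ij}=\langle u_i,u_j\rangle,\qquad \sigma_{ij}=\langle A_mu_i,A_mu_j\rangle .
$$

For an index set $J$ of linearly independent unit vectors and a symmetric matrix $\sigma$, define

$$
q_J(\sigma)=\frac{d}{ds}\det(\rho_J+s\sigma_J)\Big|_{s=0}=\det(\rho_J)\operatorname{tr}(\rho_J^{-1}\sigma_J). \tag{3.1}
$$

Here $\rho_J$ and $\sigma_J$ are principal submatrices. In the interpolation error, a three-way tie on $J$ has weight $q_J$.

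A different weighted sum over the same ties can be evaluated exactly. Its weight is

$$
p_J(\sigma)=\sum_{l\in J}(1-\rho_{ij}^2)\big(\sigma_{ll}+\rho_{ij}\sigma_{ij}-\rho_{il}\sigma_{il}-\rho_{jl}\sigma_{jl}\big), \tag{3.2}
$$

where $\{i,j\}=J\setminus\{l\}$ in each summand. The next lemma compares the two weights, however close the three vectors are and however much their triangle is distorted.

**Lemma 3.1.** *If $|J|=3$ and $\sigma$ is positive semidefinite, then $0\le q_J(\sigma)\le\frac52\,p_J(\sigma)$.*

This inequality leads to our main result. Put

$$
Y^+=\sqrt{2m}\Big(\sup_T\|A_mu\|-1\Big),\qquad Y^-=\sqrt{2m}\Big(\inf_T\|A_mu\|-1\Big).
$$

**Theorem 3.1 (Dimension-free comparison).** *Let $\varphi\in C^3(\mathbb R^2)$ have its partial derivatives of order $j$ bounded by $L_j$, for $j=1,2,3$. Under Assumption 2.1, for every $m\ge1$,*

$$
\big|\mathbb E\varphi(Y^+,Y^-)-\mathbb E\varphi(Z^+,Z^-)\big|\le\frac C{\sqrt m}\big(L_1W^2+L_2W+L_3\big). \tag{3.3}
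$$

*In particular,*

$$
\left|\mathbb E\sup_T\|A_mu\|-1-\frac{w_2}{\sqrt{2m}}\right|+\left|\mathbb E\inf_T\|A_mu\|-1+\frac{w_2}{\sqrt{2m}}\right|\le\frac{CW^2}m. \tag{3.4}
$$

*For $r\in\mathbb R$ and $s>0$, with $\Delta=C(W+s^{-1})^3/\sqrt m$,*

$$
\mathbb P(Z^*\le r-s)-\Delta\le\mathbb P\{\sqrt{2m}\,D_m(T)\le r\}\le\mathbb P(Z^*\le r+s)+\Delta. \tag{3.5}
$$

For large widths, the remainder in (3.4) has the order of the square of the leading distortion. The formula is therefore informative as soon as the distortion is small.

### 3.2 The required dimension

Concentration turns (3.4) into a necessary and sufficient condition on $m$.

**Theorem 3.2 (Sharp threshold).** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Fix $\eta>0$, and take any sequence of triples $(T,m,\varepsilon)$ satisfying Assumption 2.1, with $w_2\to\infty$ and $0<\varepsilon\le\varepsilon_0$. Then*

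$$
\mathbb P\{D_m(T)\le\varepsilon\}\longrightarrow
\begin{cases}
1,&\text{if }\ \varepsilon\sqrt{2m}\ge(1+\eta+C_0\varepsilon)\,w_2,\\
0,&\text{if }\ \varepsilon\sqrt{2m}\le(1-\eta-C_0\varepsilon)\,w_2.
\end{cases}
$$

*If also $m/w_2^2\to\infty$, then $D_m(T)=\{1+o_{\mathbb P}(1)\}\,w_2/\sqrt{2m}$.*

The following examples show that the remainder cannot be reduced, and illustrate how $w_2$ is computed.

**Proposition 3.1.**

*(i) Fix $t>0$ and let $m\to\infty$. If $T$ is the unit sphere of $\mathbb R^{\lceil tm\rceil}$, or a set of $\lceil e^{tm}\rceil$ orthonormal vectors, then $w_2/\sqrt{2m}\to\sqrt t$. The limit of $\mathbb E\sup_T\|A_mu\|$ is $1+\sqrt t$ in the first case. In the second it is $1+\sqrt t+t/6+O(t^{3/2})$ as $t\downarrow0$.*

*(ii) Let $T$ be the set of $s$-sparse unit vectors in $\mathbb R^N$. If $s=o(N)$ and $s\log(N/s)=o(m)$, then*

$$
\sup_{u\in T}\big|\|A_mu\|^2-1\big|=\{2+o_{\mathbb P}(1)\}\sqrt{\frac{s\log(N/s)}m}.
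$$

By part (i), two sets with asymptotically equal quadratic widths can differ at order $W^2/m$. Subspaces have $w_2\sim\sqrt2\,w_1$, so Theorem 3.2 recovers Gordon's dimension for them. Orthonormal sets have $w_2=w_1$ and need half of Gordon's dimension. For the normalized hypercube, $w_2$ is a multiple of the Sherrington–Kirkpatrick ground-state energy.

## 4 Random manifolds

We now compute the law of the distortion in the ensemble of Lahiri et al. (2016). We first identify two deterministic sets of unit vectors, then find the law of $Z^*$ on each, and finally apply (3.5).

### 4.1 Chords and tangent vectors

Fix $k\ge1$, and let $Q=[0,\lambda]^k$ and $V=\lambda^k$. Let $f_1,\ldots,f_N$ be independent centered Gaussian fields on $\mathbb R^k$ with covariance $c(x-y)=e^{-\|x-y\|^2/2}$. The random manifold is the image of $Q$ under

$$
\phi=N^{-1/2}(f_1,\ldots,f_N).
$$

Let $O$ be an independent, uniformly distributed $m\times N$ matrix with orthonormal rows. The chord and tangent distortions are

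$$
D^{\rm ch}=\sup_{\substack{x,y\in Q\\x\ne y}}\left|\sqrt{\frac Nm}\frac{\|O\{\phi(x)-\phi(y)\}\|}{\|\phi(x)-\phi(y)\|}-1\right|,\qquad
D^{\rm tan}=\sup_{\substack{x\in Q\\ \|v\|=1}}\left|\sqrt{\frac Nm}\frac{\|O\,\partial_v\phi(x)\|}{\|\partial_v\phi(x)\|}-1\right|.
$$

The first concerns ambient distances. The second is the largest relative change in the length of a curve on the manifold.

The functions $\psi_x(q)=(2/\pi)^{k/4}e^{-\|q-x\|^2}$ in $\mathcal H=L^2(\mathbb R^k)$ satisfy $\langle\psi_x,\psi_y\rangle=c(x-y)$. We may therefore take $\phi(x)=A_N\psi_x$. The relevant sets of unit vectors are

$$
T^{\rm ch}=\left\{\frac{\psi_x-\psi_y}{\|\psi_x-\psi_y\|}:x,y\in Q,\ x\ne y\right\},\qquad
T^{\rm tan}=\{\partial_v\psi_x:x\in Q,\ \|v\|=1\}.
$$

### 4.2 Extremes of the reference field

When the endpoints of a chord are far apart, their features are almost orthogonal. The field $Z$ is then locally close to a stationary field $Z^{\rm ch}$ on $\mathbb R^{2k}$, whose covariance at displacement $(s,t)$ is

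$$
\tfrac14\{c(s)+c(t)\}^2. \tag{4.1}
$$

On tangent vectors, $Z$ is a field $Z^{\rm tan}$ on $\mathbb R^k\times\mathbb{RP}^{k-1}$. Its covariance between $(x,v)$ and $(x+s,v')$ is

$$
\{\langle v,v'\rangle-\langle v,s\rangle\langle v',s\rangle\}^2c(s)^2. \tag{4.2}
$$

The covariance of the differential of each field defines a Riemannian metric. Expanding (4.1) gives the Euclidean metric. Expanding (4.2) gives $2\{\|dx\|^2+2\langle v,dx\rangle^2+\|dv\|^2\}$.

Write each index space as $\mathbb R^{p}\times F$. Let $d$ be its dimension and $\upsilon$ the induced volume of $[0,1]^p\times F$.

| Field | $p$ | $F$ | $d$ | $\upsilon$ |
|---|---|---|---|---|
| $Z^{\rm ch}$ | $2k$ | a point | $2k$ | $1$ |
| $Z^{\rm tan}$ | $k$ | $\mathbb{RP}^{k-1}$ | $2k-1$ | $\sqrt3\,2^{k-1/2}\pi^{k/2}/\Gamma(k/2)$ |

Below, $\bullet$ stands for either ch or tan.

**Lemma 4.1.** *As $r\to\infty$, uniformly over integers $1\le\ell\le r^5$,*

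$$
\mathbb P\Big\{\sup_{[0,\ell]^p\times F}|Z^\bullet|>r\Big\}\sim2\,\ell^p\,\upsilon\,(2\pi)^{-(d+1)/2}r^{d-1}e^{-r^2/2}.
$$

Tangent vectors in distant regions are almost independent. Chords are not, since two long chords with a common endpoint have correlation near $1/4$. There are about $V^3$ such configurations. Each gives a joint exceedance with probability at most $V^{-16/5+o(1)}$, so they do not affect the limit. Summing the local probabilities leads to the centerings

$$
\begin{aligned}
\beta^{\rm ch}&=2\log V+\big(k-\tfrac12\big)\log\log V+\log\frac{2^{k-3/2}}{\pi^{k+1/2}},\\
\beta^{\rm tan}&=\log V+(k-1)\log\log V+\log\frac{\sqrt3\,2^{k-1/2}}{\pi^{k/2}\,\Gamma(k/2)}.
\end{aligned}
$$

**Proposition 4.1.** *As $V\to\infty$, for every $z\in\mathbb R$,*

$$
\mathbb P\Big\{\tfrac12\sup_{u\in T^\bullet}Z_u^2-\beta^\bullet\le z\Big\}\longrightarrow\exp(-e^{-z}).
$$

*Moreover, $w_2(T^\bullet)^2/2\sim\beta^\bullet$.*

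### 4.3 The law of the distortion

**Theorem 4.1 (Gumbel law for random manifolds).** *Fix $k$ and let $V\to\infty$.*

*(i) If $m/\log V\to\infty$ and $N/m\to\infty$, then, in probability,*

$$
\frac{m\,(D^{\rm ch})^2}{\log V}\to2,\qquad \frac{m\,(D^{\rm tan})^2}{\log V}\to1 .
$$

*(ii) If $m/(\log V)^3\to\infty$ and $N/\{m(\log V)^2\}\to\infty$, then, for every $z\in\mathbb R$,*

$$
\mathbb P\{m\,(D^\bullet)^2-\beta^\bullet\le z\}\longrightarrow\exp(-e^{-z}).
$$

For a failure probability $\alpha\in(0,1)$, part (ii) prescribes

$$
m=\Big\lceil\varepsilon^{-2}\big[\beta^\bullet-\log\{-\log(1-\alpha)\}\big]\Big\rceil .
$$

If $\varepsilon\log V\to0$ and $N$ is as in (ii), this choice gives $\mathbb P(D^\bullet\le\varepsilon)\to1-\alpha$. The prescription contains no $\log N$ or $\log(1/\varepsilon)$ term. The intrinsic dimension first appears in the coefficient of $\log\log V$.

## Concluding remarks

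The quadratic width determines the dimension needed by a Gaussian projection up to a relative error $O(\varepsilon)$, for every set of large width. Computing a sharp embedding constant is thereby reduced to maximizing one Gaussian field.

Three limitations remain. The general comparison uses Gaussian entries and does not cover sparse or structured matrices. The $O(\varepsilon)$ correction depends on more than $w_2$, and we do not identify it in general. Finally, the Gumbel law is proved for fixed $k$ and $m\gg(\log V)^3$. Below that range the skewness of the chi distribution shifts the centering even for orthonormal vectors, and we obtain only the first-order statement in Theorem 4.1(i).

## Supplementary material

We use Gaussian concentration, Dudley's entropy bound and the Sudakov–Fernique inequality; see Vershynin (2018). In particular, a centered Gaussian field with variances at most $v$ and expected supremum $\mu$ exceeds $\mu+t$ with probability at most $e^{-t^2/(2v)}$.

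### S.1 Proof of Lemma 2.1

For $\rho=\langle u,v\rangle$ we have $\mathbb E(Z_u-Z_v)^2=2(1-\rho^2)$, and

$$
\min_\pm\|u\pm v\|^2\le2(1-\rho^2)\le2\|u-v\|^2 .
$$

The right inequality and Sudakov–Fernique give $w_2\le\sqrt2\,w_1$.

Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) concerns a centered process whose increments have sub-Gaussian norm at most $K$ times the $L^2$ increments of a Gaussian process. It bounds the expected supremum of the first process by $CK$ times that of the second. By the left inequality, it applies to $|g_1(u)|-\sqrt{2/\pi}$ and $Z_u$ with an absolute $K$. Hence $w_1\le CW$.

Gordon's (1988) theorem states that the means of $\sqrt m\sup_T\|A_mu\|$ and $\sqrt m\inf_T\|A_mu\|$ lie within $w_1$ of the mean of a $\chi_m$ variable. The latter mean lies in $[\sqrt m-1,\sqrt m]$. These two variables, and $Z^\pm$, are 1-Lipschitz functions of the underlying Gaussian coordinates. Concentration and the Gaussian Poincaré inequality give the remaining assertions. ∎

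### S.2 Proof of Lemma 3.1

Take $J=\{1,2,3\}$ and put $\delta=\det\rho$. Both weights are linear in $\sigma$, so we may assume $\sigma=zz^\top$. For distinct $i,j,l$,

$$
\delta(\rho^{-1})_{ll}=1-\rho_{ij}^2,\qquad \delta(\rho^{-1})_{ij}=\rho_{il}\rho_{jl}-\rho_{ij}.
$$

In (3.2), the coefficient of $\sigma_{ll}$ is $\delta(\rho^{-1})_{ll}$. The coefficient of $\rho_{ij}\sigma_{ij}$ is

$$
\rho_{il}^2+\rho_{jl}^2-\rho_{ij}^2-1=2\delta\rho_{ij}(\rho^{-1})_{ij}-\delta .
$$

Let $v_1,v_2,v_3$ be the basis dual to $u_1,u_2,u_3$ in their span, and set

$$
\alpha=\sum_iz_iv_i,\qquad \beta=\sum_iz_iu_i,\qquad \tau=\sum_iz_i\,v_i\otimes u_i\otimes u_i .
$$

The Gram matrix of the $v_i$ is $\rho^{-1}$. Therefore $\langle\alpha,\beta\rangle=\|z\|^2$, and

$$
q_J=\delta\|\alpha\|^2,\qquad p_J=\delta\big(\|\tau\|^2-\tfrac12\|\beta\|^2+\tfrac12\|z\|^2\big).
$$

In orthonormal coordinates, the contractions of $\tau$ are $\sum_s\tau_{rss}=\alpha_r$ and $\sum_s\tau_{ssr}=\sum_s\tau_{srs}=\beta_r$. Define

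$$
\tau^0_{rst}=x_r\mathbf 1_{s=t}+y_t\mathbf 1_{r=s}+y_s\mathbf 1_{r=t},\qquad x=\frac{2\alpha-\beta}5,\quad y=\frac{3\beta-\alpha}{10}.
$$

Its contractions are $3x+2y=\alpha$ and $x+4y=\beta$. All contractions of $\tau-\tau^0$ thus vanish, so $\tau-\tau^0$ is orthogonal to $\tau^0$. It follows that

$$
\|\tau\|^2\ge\|\tau^0\|^2=\langle x,\alpha\rangle+2\langle y,\beta\rangle=\tfrac25\|\alpha\|^2-\tfrac25\|z\|^2+\tfrac35\|\beta\|^2 .
$$

Hence $p_J/\delta\ge\frac25\|\alpha\|^2+\frac1{10}\|z\|^2+\frac1{10}\|\beta\|^2\ge\frac25\,q_J/\delta$. ∎

### S.3 Proof of Theorem 3.1

The interpolation in Step 2 is standard; see Chatterjee (2005) and Nourdin et al. (2014). The pairing of principal minors with mixed derivatives of fixed sign also occurs in Royen's (2014) proof of the Gaussian correlation inequality.

**Step 1: Reductions.** If $m<W^2$, Lemma 2.1 bounds the left side of (3.3) by $CL_1W$, which suffices. Assume $m\ge W^2$, and put $\kappa=\sqrt{2/m}$. Then $\kappa W\le\sqrt2$.

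We have

$$
X_u-\sqrt{2m}\,(\|A_mu\|-1)=\sqrt{m/2}\,(\|A_mu\|-1)^2 .
$$

By Lemma 2.1, replacing $(Y^+,Y^-)$ with $(\sup X,\inf X)$ costs at most $CL_1W^2/\sqrt m$. With $X^*=\sup|X|$ and $\sigma^*=\sup\|A_mu\|^2$, the same lemma gives

$$
\|X^*\|_{L^2}+\|Z^*\|_{L^2}\le CW,\qquad \mathbb E\sigma^*\le C. \tag{S.1}
$$

From now on, the set enters only through (S.1).

By dominated convergence we may replace $T$ by a finite subset. List that subset twice, as $(u_i)_{i\in I_+}$ and $(u_i)_{i\in I_-}$. Replace $u_i$ by $\sqrt{1-\eta^2}\,u_i+\eta e_i$, where the $e_i$ are new orthonormal directions. The fields converge in $L^2$ as $\eta\downarrow0$, and (S.1) persists for small $\eta$. We may thus assume that all the $u_i$ are linearly independent.

Let $n=|I_+|+|I_-|$. For $x\in\mathbb R^n$, define

$$
M_+(x)=\max_{I_+}x_i,\qquad M_-(x)=\min_{I_-}x_i,\qquad f=\varphi(M_+,M_-).
$$

It remains to bound $|\mathbb Ef(X)-\mathbb Ef(Z)|$, with $Z$ independent of $A=A_m$. Note that $\sigma_{ii}=1+\kappa X_i$.

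**Step 2: Interpolation.** For $0\le\theta<\pi/2$, put

$$
a=\sin\theta,\qquad b=\cos\theta,\qquad U=aX+bZ .
$$

The covariance $(\rho_{ij}^2)$ is positive definite, so $bZ$ has a Gaussian density $\gamma_b$. For a tempered distribution $F$ and a weight $\omega(A)$ of polynomial growth, we write

$$
\mathbb E[\omega F]=\mathbb E\big[\omega\,(F*\gamma_b)(aX)\big].
$$

For a function $F$, this is $\mathbb E[\omega F(U)]$. It is nonnegative when $\omega\ge0$ and $F$ is a positive measure. A factor $Z_i$ is read as $(U_i-aX_i)/b$.

For deterministic $F$,

$$
\mathbb E[Z_iF\mid A]=b\sum_l\rho_{il}^2\,\mathbb E[\partial_lF\mid A], \tag{S.2}
$$

$$
\mathbb E[(\sigma_{ij}-\rho_{ij})F]=\kappa a\sum_l\mathbb E[\sigma_{il}\rho_{jl}\,\partial_lF], \tag{S.3}
$$

$$
\frac d{d\theta}\mathbb E[F]=\mathbb E[(bX-aZ)\cdot\nabla F]. \tag{S.4}
$$

For smooth $F$ with derivatives of polynomial growth, (S.2) is Gaussian integration by parts and (S.4) is the chain rule. For (S.3), write $\sigma_{ij}=m^{-1}\sum_rg_r(u_i)g_r(u_j)$ and integrate by parts in the factor $g_r(u_j)$. The derivative of $U_l$ along $u_j$ in row $r$ is $a\kappa\,g_r(u_l)\rho_{jl}$, which gives the formula.

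The identities extend to tempered distributions by mollification. Indeed, $F*\gamma_b$ and its derivatives have polynomial growth, locally uniformly in $b>0$, and $X$ has all moments.

The case $i=j$ of (S.3) reads

$$
\mathbb E[X_iF]=a\sum_l\mathbb E[\rho_{il}\sigma_{il}\,\partial_lF]. \tag{S.5}
$$

Applying (S.4), then (S.2) and (S.5), and then (S.3), we obtain

$$
\frac d{d\theta}\mathbb E[f]=ab\sum_{i,j}\rho_{ij}\,\mathbb E[(\sigma_{ij}-\rho_{ij})\partial_{ij}f]=\kappa a^2b\,\mathbb E[\mathsf Tf],
\qquad \mathsf T=\sum_{i,j,l}\rho_{ij}\rho_{jl}\sigma_{li}\,\partial_{ijl}.
$$

Fix $\theta_1<\pi/2$, and write $\mathcal I(F)=\int_0^{\theta_1}a^2b\,\mathbb E[F]\,d\theta$. Since $f$ is Lipschitz, it suffices to prove, uniformly in $\theta_1$, that

$$
|\mathcal I(\mathsf Tf)|\le C(L_1W^2+L_2W+L_3). \tag{S.6}
$$

**Step 3: A determinant identity.** Write $q_J=q_J(\sigma)$, and let $\partial_J$ differentiate once in each coordinate of $J$. From (3.1), $q_{ij}=\sigma_{ii}+\sigma_{jj}-2\rho_{ij}\sigma_{ij}\ge0$. Define

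$$
\begin{aligned}
\mathsf D&=\sum_i\partial_i,&
\mathsf D_\sigma&=\sum_i\sigma_{ii}\partial_i=\mathsf D+\kappa X\cdot\nabla,\\
\mathsf P&=\sum_{i<j}(1-\rho_{ij}^2)\partial_{ij},&
\mathsf P_\sigma&=\sum_{i<j}q_{ij}\partial_{ij},
\end{aligned}
\qquad\quad \mathsf Q=\sum_{|J|=3}q_J\partial_J .
$$

The coefficients do not depend on $x$, so these operators commute. They satisfy

$$
2\mathsf P=\mathsf D^2-\sum_{i,j}\rho_{ij}^2\partial_{ij},\qquad
\mathsf P_\sigma=\mathsf D_\sigma\mathsf D-\sum_{i,j}\rho_{ij}\sigma_{ij}\partial_{ij}. \tag{S.7}
$$

Expanding the determinant gives

$$
q_{ijl}=\sum_{\rm cyclic}\big\{\sigma_{ll}(1-\rho_{ij}^2)+2\sigma_{ij}(\rho_{il}\rho_{jl}-\rho_{ij})\big\}.
$$

This polynomial vanishes when two indices coincide, because the determinant then has two equal rows. Hence $\mathsf Q=\frac16\sum_{i,j,l}q_{ijl}\partial_{ijl}$, with the sum over all ordered triples. By (S.7), this equals $\mathsf D_\sigma\mathsf P+\mathsf T-\mathsf D(\mathsf D_\sigma\mathsf D-\mathsf P_\sigma)$. Therefore

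$$
\mathsf T=\mathsf Q-\mathsf D_\sigma\mathsf P-\mathsf P_\sigma\mathsf D+\mathsf D_\sigma\mathsf D^2 . \tag{S.8}
$$

**Step 4: Two-way ties.** For nonempty $J\subset I_\pm$, set

$$
\nu_J=(\mp1)^{|J|-1}\partial_JM_\pm .
$$

For $i\in I_+$ we have $\partial_iM_+=\prod_{j\in I_+\setminus\{i\}}\mathbf 1\{x_j\le x_i\}$. The formula for $M_-$ has the inequalities reversed. Differentiating in the other coordinates of $J$ shows that $\nu_J$ is a positive measure. On its support, $x_i=M_\pm$ for every $i\in J$. Also $\sum_{i\in I_\pm}\nu_i=1$.

Let $F=\tilde\varphi(M_+,M_-)$, where $\tilde\varphi\in C^2$ has derivatives of polynomial growth. Subscripts $+$ and $-$ denote derivatives in its two arguments. The same calculation gives

$$
\partial_JF=
\begin{cases}
\tilde\varphi_\pm\,\partial_JM_\pm,&J\subset I_\pm,\\
\tilde\varphi_{+-}\,(\partial_{J\cap I_+}M_+)(\partial_{J\cap I_-}M_-),&\text{otherwise}.
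\end{cases} \tag{S.9}
$$

The two measures in the last product involve disjoint sets of variables.

Both $M_+$ and $M_-$ commute with a common shift of the coordinates and with positive scaling. Consequently,

$$
\mathsf DF=\tilde\varphi_++\tilde\varphi_-,\qquad x\cdot\nabla F=M_+\tilde\varphi_++M_-\tilde\varphi_- .
$$

In addition, $|z\cdot\nabla F|\le C\|z\|_\infty\|\nabla\tilde\varphi\|$ for every vector $z$.

Combining (S.7) with (S.2) and (S.5) yields

$$
2b\,\mathbb E[\mathsf PF\mid A]=\mathbb E[b\,\mathsf D^2F-Z\cdot\nabla F\mid A],\qquad
a\,\mathbb E[\mathsf P_\sigma F]=\mathbb E[a\,\mathsf D_\sigma\mathsf DF-X\cdot\nabla F]. \tag{S.10}
$$

With the derivatives of $\tilde\varphi$ evaluated at $(M_+(U),M_-(U))$, it follows that

$$
\begin{aligned}
b\,|\mathbb E[\mathsf PF]|&\le C\,\mathbb E\big[\|\nabla^2\tilde\varphi\|+Z^*\|\nabla\tilde\varphi\|\big],\\
a\,|\mathbb E[\mathsf P_\sigma F]|&\le C\,\mathbb E\big[\sigma^*\|\nabla^2\tilde\varphi\|+X^*\|\nabla\tilde\varphi\|\big].
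\end{aligned} \tag{S.11}
$$

Apply the second bound to $F=\mathsf Df$, and use $|\mathsf D_\sigma\mathsf D^2f|\le CL_3\sigma^*$. By (S.1),

$$
|\mathcal I(\mathsf P_\sigma\mathsf Df)|+|\mathcal I(\mathsf D_\sigma\mathsf D^2f)|\le C(L_2W+L_3). \tag{S.12}
$$

Taking $F=M_\pm$ in (S.10) bounds the masses of the two-way ties:

$$
b\sum_{\{i,j\}\subset I_\pm}(1-\rho_{ij}^2)\,\mathbb E[\nu_{ij}\mid A]\le CW,\qquad
a\sum_{\{i,j\}\subset I_\pm}\mathbb E[q_{ij}\nu_{ij}]\le CW . \tag{S.13}
$$

**Step 5: The term $\mathsf D_\sigma\mathsf P$.** We show that

$$
|\mathcal I(\mathsf D_\sigma\mathsf Pf)|\le C(L_1+L_2W+L_3). \tag{S.14}
$$

Write $\mathsf D_\sigma\mathsf Pf=\mathsf P\mathsf Df+\kappa X\cdot\nabla\mathsf Pf$. By (S.11), the first term contributes at most $C(L_2W+L_3)$.

For the second term, put $H(\theta)=\mathbb E[\mathsf Pf]$. We use the identities

$$
X=aU+b(bX-aZ),\qquad x\cdot\nabla(\mathsf Pf)=\mathsf P(x\cdot\nabla f-2f).
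$$

Together with (S.4), they give

$$
\mathbb E[X\cdot\nabla\mathsf Pf]=a\,\mathbb E[\mathsf P(x\cdot\nabla f-2f)]+bH'(\theta).
$$

The function $x\cdot\nabla f-2f$ corresponds to $\tilde\varphi(y)=y\cdot\nabla\varphi(y)-2\varphi(y)$, for which

$$
\|\nabla\tilde\varphi\|\le C(L_1+L_2\|y\|),\qquad \|\nabla^2\tilde\varphi\|\le C(L_2+L_3\|y\|).
$$

Since $|M_\pm(U)|\le X^*+Z^*$, the bounds (S.1) and (S.11) imply

$$
b\,|\mathbb E[\mathsf P(x\cdot\nabla f-2f)]|\le CW(L_1+L_2W+L_3).
$$

They also imply $b|H|\le C(L_1W+L_2)$. Integration by parts in $\theta$ then gives

$$
\left|\int_0^{\theta_1}a^2b^2H'\,d\theta\right|
=\left|\big[a^2b^2H\big]_0^{\theta_1}-\int_0^{\theta_1}2ab(b^2-a^2)H\,d\theta\right|\le C(L_1W+L_2).
$$

Multiplying the last two displays by $\kappa\le\sqrt2/W$ proves (S.14).

**Step 6: Three-way ties.** Put $\tilde\sigma=a^2\sigma+b^2\rho$ and $\Gamma_{il}=\rho_{il}\tilde\sigma_{il}$. By (S.2) and (S.5),

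$$
\mathbb E[U_iF]=\sum_l\mathbb E[\Gamma_{il}\partial_lF].
$$

Fix a sign and distinct $i,j\in I_\pm$. Apply this identity with $F=\nu_{ij}$, once to $U_i$ and once to $U_j$. Both coordinates equal $M_\pm$ on the support of $\nu_{ij}$, so

$$
2\,\mathbb E[M_\pm\nu_{ij}]=\sum_l\mathbb E[(\Gamma_{il}+\Gamma_{jl})\,\partial_l\nu_{ij}].
$$

Decompose the coefficient as

$$
\Gamma_{il}+\Gamma_{jl}=\Gamma_{ij}+\Gamma_{ll}-(\Gamma_{ll}+\Gamma_{ij}-\Gamma_{il}-\Gamma_{jl}).
$$

The three parts contribute as follows.

- The first contributes zero, because $\mathsf D\nu_{ij}=0$.
- The second contributes $a^2\,\mathbb E[\mathsf D_\sigma\nu_{ij}]$, because $\Gamma_{ll}=a^2\sigma_{ll}+b^2$.
- The parenthesis vanishes for $l\in\{i,j\}$. For the other $l\in I_\pm$ we have $\partial_l\nu_{ij}=\mp\nu_{ijl}$. For $l\notin I_\pm$ the derivative is zero.

Multiply by $\pm(1-\rho_{ij}^2)$ and sum over pairs in $I_\pm$. Each triple $J$ then receives the weight $p_J(\tilde\sigma)$ of (3.2). Moreover, $\mathsf PM_\pm=\mp\sum(1-\rho_{ij}^2)\nu_{ij}$, and (S.9) gives $\mathsf P(M_\pm^2)=2M_\pm\mathsf PM_\pm$. We obtain the exact identity

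$$
\sum_{J\subset I_\pm,\ |J|=3}\mathbb E[p_J(\tilde\sigma)\,\nu_J]=a^2\,\mathbb E[\mathsf D_\sigma\mathsf PM_\pm]-\mathbb E[\mathsf P(M_\pm^2)]. \tag{S.15}
$$

By Lemma 3.1 and linearity,

$$
0\le a^2q_J(\sigma)\le q_J(\tilde\sigma)\le\tfrac52\,p_J(\tilde\sigma).
$$

Multiply (S.15) by $b$ and integrate over $[0,\theta_1]$. The first term on the right becomes $\mathcal I(\mathsf D_\sigma\mathsf PM_\pm)$. It is at most $C$, by (S.14) with $\varphi$ a coordinate function. The second term is at most $CW^2$, by (S.11) and (S.1). Thus

$$
\mathcal I\Big(\sum_{J\subset I_\pm,\ |J|=3}q_J\nu_J\Big)\le CW^2 .
$$

By (S.9), triples contained in $I_+$ or in $I_-$ contribute at most $CL_1W^2$ to $|\mathcal I(\mathsf Qf)|$.

Now let $i,j$ belong to one group and $l$ to the other. Write $\Pi_J$ for the orthogonal projection onto the span of the vectors in $J$. Then $q_J=\det(\rho_J)\|A\Pi_J\|_{\rm F}^2$. With $e=u_l-\Pi_{ij}u_l$,

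$$
q_{ijl}=\|e\|^2q_{ij}+(1-\rho_{ij}^2)\|Ae\|^2\le3q_{ij}+2\sigma^*(1-\rho_{ij}^2).
$$

Here we used $\|e\|\le1$ and $\|Ae\|^2\le2\sigma^*+2\|A\Pi_{ij}\|_{\rm F}^2$.

By (S.9), $|\partial_{ijl}f|\le L_2\nu_{ij}\nu_l$. Sum over $l$ using $\sum_l\nu_l=1$, and apply (S.13) and (S.1). These triples contribute at most $CL_2W$. Altogether,

$$
|\mathcal I(\mathsf Qf)|\le C(L_1W^2+L_2W). \tag{S.16}
$$

**Step 7: Conclusion.** Inserting (S.12), (S.14) and (S.16) into (S.8) proves (S.6), and hence (3.3). The two coordinate functions give (3.4).

For (3.5), choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Apply (3.3) to

$$
\varphi(y)=\zeta\{(y_1-r)/s\}\,\zeta\{(-y_2-r)/s\},
$$

for which $L_j\le Cs^{-j}$. This gives the upper bound. Replacing $r$ by $r-s$ gives the lower bound. ∎

### S.4 Proofs of Theorem 3.2 and Proposition 3.1

*Proof of Theorem 3.2.* Put $x=w_2/\sqrt{2m}$, so that $m^{-1/2}=o(x)$. For $w_2\ge1$, the right side of (3.4) is at most $C_1x^2$, with $C_1$ absolute. The variance bounds in Lemma 2.1 then give

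$$
|D_m(T)/x-1|\le C_1x+o_{\mathbb P}(1). \tag{S.17}
$$

This proves the last assertion. Set $C_0=2C_1$, $x_0=1/(4C_1)$ and $\varepsilon_0=x_0/4$.

If $\varepsilon/x\ge1+\eta+C_0\varepsilon$, then $x\le\varepsilon$. Hence (S.17) gives $D_m(T)\le\varepsilon$ with probability tending to one.

Suppose instead that $\varepsilon/x\le1-\eta-C_0\varepsilon$. By passing to subsequences, it suffices to treat three cases.

- If $x\le2\varepsilon$, then $D_m(T)/x\ge1-C_0\varepsilon-o_{\mathbb P}(1)$. This exceeds $\varepsilon/x$ with probability tending to one.
- If $2\varepsilon<x\le x_0$, then $D_m(T)/x\ge3/4-o_{\mathbb P}(1)$, whereas $\varepsilon/x<1/2$.
- If $x>x_0$, we argue as follows.

Let $m'=\lceil w_2^2/(2x_0^2)\rceil\ge m$. The quantity $\|A_{m'}u\|^2$ is the average of the corresponding quantities over all $m$-subsets of the rows. By convexity and (3.4), eventually

$$
\mathbb E\sup_T\|A_mu\|^2\ge\mathbb E\sup_T\|A_{m'}u\|^2\ge(1+x_0/2)^2 .
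$$

Along a subsequence with $m\to\infty$, the variance of $\sup_T\|A_mu\|$ tends to zero. Thus $D_m(T)>\varepsilon_0$ with probability tending to one. Along a subsequence with $m$ bounded, $\sup_T\|A_mu\|\ge m^{-1/2}\sup_Tg_1(u)$. This tends to infinity in probability, since $w_1\ge w_2/\sqrt2$. ∎

*Proof of Proposition 3.1.* (i) For the sphere, the claims are the classical limits of the largest eigenvalue of a symmetric Gaussian matrix and the largest singular value of a rectangular one.

For $n$ orthonormal vectors, the $Z_u$ are independent, so $w_2\sim\sqrt{2\log n}$. The squared lengths are independent $\chi^2_m/m$ variables. By Cramér's theorem, their maximum tends in probability to the root $y>1$ of

$$
y-1-\log y=2t .
$$

Expansion gives $y=1+2\sqrt t+4t/3+O(t^{3/2})$, and hence $\sqrt y=1+\sqrt t+t/6+O(t^{3/2})$. The variance bound in Lemma 2.1 gives convergence of the means.

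(ii) On each coordinate subspace of dimension $s$, Lemma 2.1 bounds the expected maximum of $Z$ by $\sqrt{2s}$. Concentration gives

$$
w_2\le\sqrt{2s}+\sqrt{2\log\tbinom Ns}.
$$

For the lower bound, form $s$ disjoint groups of $\lfloor N/s\rfloor$ coordinates. Consider the vectors with one entry $s^{-1/2}$ in each group. Their inner products $\rho$ are nonnegative, so $1-\rho^2\ge1-\rho$. By Sudakov–Fernique, $w_2$ is at least the Gaussian width of these vectors. That width is $\{1+o(1)\}\sqrt{2s\log(N/s)}$.

The two bounds agree asymptotically, and the last assertion of Theorem 3.2 completes the proof. ∎

### S.5 Proofs of Lemma 4.1 and Proposition 4.1

Two published results are needed.

The first is the tail formula for smooth fields (Piterbarg, 1996, Section 7; Mikhaleva and Piterbarg, 1997). Let $G$ be a smooth centered Gaussian field of variance one on a $d$-dimensional manifold. Assume that its induced metric is nondegenerate and that distinct points have correlation below one. For a fixed compact domain $K$ with piecewise smooth boundary and induced volume $\operatorname{Vol}(K)$,

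$$
\mathbb P\Big(\sup_KG>r\Big)\sim\operatorname{Vol}(K)\,(2\pi)^{-(d+1)/2}r^{d-1}e^{-r^2/2}. \tag{S.18}
$$

The second is Theorem 1 of Arratia et al. (1989). Suppose that each of finitely many events $E_\alpha$ is independent of the family of events outside a neighborhood $B_\alpha\ni\alpha$. Then the probability that none occurs differs from $\exp\{-\sum_\alpha\mathbb P(E_\alpha)\}$ by at most $b_1+b_2$, where

$$
b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb P(E_\alpha)\mathbb P(E_{\alpha'}),\qquad
b_2=\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb P(E_\alpha\cap E_{\alpha'}).
$$

For tangent vectors, we sum tails over separated base cells that carry whole fibres, as Chang et al. (2026) do on the unit tangent bundle. For chords, we use neighborhoods formed by pairs with a common endpoint, as Heiny and Kleemann (2023) do for point clouds.

*Proof of Lemma 4.1.* The correlations (4.1) and (4.2) are nonnegative and equal one only on the diagonal. Their upper limits at infinite displacement are at most $1/4$. They are therefore bounded away from one when the displacement in $\mathbb R^p$ is at least a fixed $\eta>0$.

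The upper bound follows from (S.18), stationarity and a union bound over unit cubes and signs.

For the lower bound, shrink each unit cube concentrically to side $1-\eta$. Consider the $2\ell^p$ events that $Z^\bullet$ or $-Z^\bullet$ exceeds $r$ over one shrunken cube. If two distinct events occur, the sum of the two signed fields exceeds $2r$ somewhere on the product of their domains. This sum has variance at most $4-c_\eta$ for some $c_\eta>0$, and expected supremum at most $C$.

Each joint probability is thus at most $e^{-(1+c'_\eta)r^2/2}$ for large $r$, with $c'_\eta>0$. The number of pairs is polynomial in $r$. Bonferroni's inequality and (S.18) give the claimed lower bound multiplied by $(1-\eta)^p$. Now let $\eta\downarrow0$. ∎

*Proof of Proposition 4.1.* Put

$$
r=\{2(\beta^\bullet+z)\}^{1/2},\qquad R=\lceil\log V\rceil,\qquad \ell=R^2 .
$$

Then $r^2\sim4\log V$ for chords and $r^2\sim2\log V$ for tangent vectors. Substituting the two centerings gives, respectively,

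$$
V^2(2\pi)^{-k-1/2}r^{2k-1}e^{-r^2/2}\to e^{-z},\qquad
2V\upsilon\,(2\pi)^{-k}r^{2k-2}e^{-r^2/2}\to e^{-z}. \tag{S.19}
$$

Changing $r$ by $O(1/V)$ does not affect these limits.

**Decoupling.** Place $n=\lfloor\lambda/(\ell+2R)\rfloor^k$ lattice cubes $Q_i^+$ of side $\ell+2R$ in $Q$, with disjoint interiors. Let $Q_i$ be the concentric cubes of side $\ell$. Then $n\ell^k\sim V$, and the rest of $Q$ is covered by $o(V)$ unit lattice cubes.

Adjoin to $\mathcal H$ one orthogonal copy of itself for each $i$, and extend $\mathbb G$ accordingly. For $x\in Q_i$, define $\hat\psi_x$ by moving the part of $\psi_x$ outside $Q_i^+$ into copy $i$. This preserves inner products within each block, and it makes different blocks exactly orthogonal.

The difference $\hat\psi_x-\psi_x$ and its first two derivatives in $x$ have norm at most $Ce^{-R^2/2}$. Replace a unit chord $u$ between different blocks by $\hat u=(\hat\psi_x-\hat\psi_y)/\sqrt2$. Replace a tangent vector over a block by $\hat u=\partial_v\hat\psi_x$. In both cases, $u\otimes u-\hat u\otimes\hat u$ and its first derivatives are $O(e^{-R^2/2})$.

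Dudley's bound and concentration on unit cells, followed by a union bound, give

$$
\mathbb P\{\sup|Z_u-Z_{\hat u}|>1/V\}\le V^{-3} \tag{S.20}
$$

for large $V$. The same construction applies to any two unit cubes at sup-norm distance at least $2R$.

**Tangent vectors.** By Lemma 4.1 and (S.19), each unit cube has exceedance probability $O(1/V)$. The $o(V)$ omitted cubes are therefore negligible.

After decoupling, the $n$ block fields are independent and identically distributed. Their exceedance probabilities sum to $e^{-z}+o(1)$. Hence the probability of no exceedance tends to $\exp(-e^{-z})$, and (S.20) transfers this limit to $Z$.

**Short and omitted chords.** The unit chord from $x$ to $x+tv$, with $\|v\|=1$, is

$$
u(x,v,t)=\frac t{\sqrt{2-2e^{-t^2/2}}}\int_0^1\partial_v\psi_{x+stv}\,ds .
$$

This extends smoothly to $t=0$. It is $CR^2$-Lipschitz in $(x,v,t)$ for $t\le\sqrt k\,(2R+2)$.

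Divide this parameter range into at most $VR^C$ pieces of diameter $R^{-2}$. By Dudley's bound, the expected supremum of $|Z|$ on each piece is at most $C$. These short chords therefore have exceedance probability at most

$$
VR^Ce^{-(r-C)^2/2}=V^{-1+o(1)}.
$$

Every other chord joins unit lattice cubes at sup-norm distance at least $2R$. By (S.20) and Lemma 4.1, each such pair of cubes has exceedance probability $O(V^{-2})$. Only $o(V^2)$ pairs involve an omitted cube or lie within one block. It remains to treat chords between distinct blocks.

**Chords between blocks.** For $i<j$, let $E_{ij}$ be the event that $|Z_{\hat u}|>r$ for some chord between $Q_i$ and $Q_j$. This field has exactly the covariance (4.1). Lemma 4.1 and (S.19) give

$$
\binom n2\mathbb P(E_{12})\to e^{-z}.
$$

By orthogonality, $E_{ij}$ is independent of the family of events involving neither $i$ nor $j$. With the corresponding neighborhoods, $b_1=O(1/n)$.

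If $\hat u$ joins blocks 1 and 2, and $\hat u'$ joins blocks 1 and 3, then $\langle\hat u,\hat u'\rangle^2\le1/4$. The fields $\pm Z_{\hat u}\pm Z_{\hat u'}$ thus have variance at most $5/2$. Their expected supremum is $O(\sqrt{\log\ell})=o(r)$. Concentration yields

$$
\mathbb P(E_{12}\cap E_{13})\le\exp\big[-\{2r-o(r)\}^2/5\big]=V^{-16/5+o(1)} .
$$

Since $n\le V$, we have $b_2\le V^{-1/5+o(1)}$. Poisson approximation and (S.20) prove the limit for chords.

Finally, the entropy bounds above show that both sets satisfy Assumption 2.1. Lemma 2.1 gives $Z^*=w_2+O_{\mathbb P}(1)$, so $w_2^2/2\sim\beta^\bullet$. ∎

### S.6 Proof of Theorem 4.1

The law of $\phi$ is invariant under rotations of $\mathbb R^N$. We may therefore let $O$ select the first $m$ coordinates. The length ratio in the definition of $D^\bullet$ becomes

$$
\|A_mu\|/\|A_Nu\|,\qquad u\in T^\bullet .
$$

Abbreviate $D_m=D_m(T^\bullet)$ and $D_N=D_N(T^\bullet)$. By Proposition 4.1, $W^2\asymp\log V$. Lemma 2.1 shows that $D_N<1/2$ with probability tending to one, and then

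$$
\sqrt{2m}\,|D^\bullet-D_m|\le\sqrt{2m}\,\frac{(1+D_m)D_N}{1-D_N}=O_{\mathbb P}\big(W\sqrt{m/N}\big). \tag{S.21}
$$

Under (i), this error is $o_{\mathbb P}(W)$. The result follows from Theorem 3.2 and Proposition 4.1.

Under (ii), the error is $o_{\mathbb P}(1/W)$. Apply (3.5) with $r=\{2(\beta^\bullet+z)\}^{1/2}$ and $s=\eta/r$, for fixed $\eta>0$. Then

$$
\Delta=O\{(\log V)^{3/2}/\sqrt m\}\to0,\qquad \tfrac12(r\pm s)^2=\beta^\bullet+z\pm\eta+o(1).
$$

By Proposition 4.1, every limit point of $\mathbb P(mD_m^2-\beta^\bullet\le z)$ lies between $\exp(-e^{-z+\eta})$ and $\exp(-e^{-z-\eta})$. Let $\eta\downarrow0$. Finally, (S.21) gives $m(D^\bullet)^2-mD_m^2=o_{\mathbb P}(1)$. ∎

## References

Advani, M., Lahiri, S. and Ganguli, S. (2013). Statistical mechanics of complex neural systems and high dimensional data. *J. Stat. Mech.*, P03014.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

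Bah, B. and Tanner, J. (2014). Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices. *Linear Algebra Appl.* 441.

Baraniuk, R. and Wakin, M. (2009). Random projections of smooth manifolds. *Found. Comput. Math.* 9.

Bartl, D. and Mendelson, S. (2022). Random embeddings with an almost Gaussian distortion. *Adv. Math.* 400.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

Cai, T., Jiang, T. and Li, X. (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31.

Chang, X., Jiang, Y. and Hu, Q. (2026). Riemannian simultaneous inference for tangent vector field regression. arXiv:2609.21910.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

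Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33.

Clarkson, K. (2008). Tighter bounds for random projections of manifolds. *Symposium on Computational Geometry*.

Dirksen, S. (2016). Dimensionality reduction with subgaussian matrices: a unified theory. *Found. Comput. Math.* 16.

Dutta, S. and Dutta, K. (2026). Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179.

Eftekhari, A. and Wakin, M. (2015). New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.* 39.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317.

Han, Q. (2022). Exact bounds for some quadratic empirical processes with applications. arXiv preprint.

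Heiny, J. and Kleemann, C. (2023). Maximum interpoint distance of high-dimensional random vectors. arXiv preprint.

Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.

Klartag, B. and Mendelson, S. (2005). Empirical processes and random projections. *J. Funct. Anal.* 225.

Lahiri, S., Gao, P. and Ganguli, S. (2016). Random projections of random manifolds. arXiv:1607.04331.

Mikhaleva, T. and Piterbarg, V. (1997). On the distribution of the maximum of a Gaussian field with constant variance on a smooth manifold. *Theory Probab. Appl.* 41.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124.

Oymak, S. and Tropp, J. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7.

Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

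Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, J. Y. (2011). The Hopfield model with superlinearly many patterns. arXiv preprint.
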